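# A Top-Down Algorithm for Learning Class-Based Language Models of Any Fixed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A class-based $k$-gram model partitions $n$ words into $m$ classes and generates each word from its class. The spectral algorithm of Stratos *et al.* (2014) learns the case $k=2$ when the transition matrix has full rank. Its sample size depends on a condition number and on the rarest word. We give a polynomial-time algorithm for every fixed $k$. From $N$ independent $k$-grams drawn from any $m$-class model, it returns, with probability $0.9$, an $m$-class model with Kullback–Leibler error
$$\tilde O\!\left(\frac{n^{k/2}\min\{m,\sqrt n\}+m^k}{N}\right).$$
No condition is placed on rank, separation, class sizes or word frequencies. The term $m^k$ is statistically necessary. For $m>2k$ we give two lower bounds that match the other term. The first holds for low-degree predictors at every sample size, up to logarithmic factors. The second holds for all polynomial-time algorithms when $n^k\le N\le\mathrm{poly}(n)$, up to a factor $n^{o(1)}$, and assumes the planted clique conjecture for $k$-uniform hypergraphs.

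## 1 INTRODUCTION

Brown *et al.* (1992) introduced word classes to cope with sparse data. A table of $k$-grams over $n$ words has $n^k$ entries, while a model with $m$ classes has about $n+m^k$ parameters. If all partitions of the vocabulary could be searched, about that many samples would suffice (Yang and Barron, 1999). In practice classes are found greedily, and it is unclear how much of this saving an efficient algorithm can keep.

Stratos *et al.* (2014) gave an efficient algorithm that provably recovers the classes. It uses pairwise statistics, needs them to have rank $m$, and needs every word to be well estimated. In a trigram model, pairwise statistics may say nothing about the classes at all.

We ask how much data an efficient algorithm needs to learn an *arbitrary* class-based model. We measure error by Kullback–Leibler (KL) divergence, which is the excess log-perplexity. For independent samples from the model, our answer is governed by
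$$R=n^{k/2}\min\{m,\sqrt n\}+m^k .$$
Our main result (Theorem 5.1) is a polynomial-time algorithm that outputs $m$ classes and a model with error $\tilde O(R/N)$. For example, every class-based trigram model with $m\le\sqrt n$ is learned to constant accuracy from $\tilde O(mn^{3/2})$ samples. For small $m$, this is far fewer than the number of two-word contexts. For bigrams with $\sqrt n\ll m\ll n$, the bound is below the $nm$ samples needed for general rank-$m$ matrices.

The algorithm works top-down, a direction that Stratos *et al.* suggested for future work. It alternates two operations:

1. Split the current groups of words by randomized tests that rarely divide a true class (Figure 1).
2. Set aside the regions of the $k$-gram table that are dense enough to be modeled accurately, so that they no longer add noise to the tests (Figure 2).

We also give evidence that $R$ is the right quantity. Low-degree predictors need its first term at every accuracy (Theorem 6.1). Under a planted clique conjecture, so do all polynomial-time algorithms when $n^k\le N\le\mathrm{poly}(n)$ (Theorem 6.2).

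Section 2 reviews earlier work, and Sections 3 and 4 fix the notation and the model. Section 5 contains the algorithm and its analysis. Section 6 states the lower bounds, which are proved in the appendices.

## 2 BACKGROUND

### 2.1 CLASS-BASED AND BLOCK MODELS

Martin *et al.* (1998) give local-search heuristics for bigram and trigram classes. For bigrams, Sanders *et al.* (2020) recover classes from a single trajectory when the number of classes is fixed and emissions are uniform.

The closest guarantee without such conditions is due to Jain and Orlitsky (2020), improving on Huang *et al.* (2018). They learn any rank-$m$ distribution on $[n]^2$ to $\ell_1$ error $\tilde O(\sqrt{nm/N})$, which is optimal for that family. Their output is a matrix rather than a clustering. On class-based models, Theorem 5.1 implies this rate up to logarithms, by Pinsker's inequality, and improves it for $\sqrt n\ll m\ll n$.

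For $k\ge3$, the scale $n^{k/2}$ is familiar from planted constraint satisfaction (Feldman *et al.*, 2015) and tensor completion (Barak and Moitra, 2016). Tensor block models have been analyzed through least squares over all partitions (Wang and Zeng, 2019; Zhou and Zhu, 2026). Efficient methods are known under balance and separation conditions (Han *et al.*, 2022; Hu and Wang, 2023). A change of behavior at $m=\sqrt n$ appears in work on matrix block models (Luo and Gao, 2024; Chin *et al.*, 2025; Even *et al.*, 2025).

Our setting has an additional difficulty. KL divergence weights the squared error of an entry by roughly the inverse of its probability. These probabilities are unknown, may span many orders of magnitude, and are mostly too small to estimate one at a time. Moderately frequent contexts can also swamp the statistics that compare two words. Without class structure this obstacle is real: testing independence on $[n]\times[n^2]$ already takes order $n^{5/3}$ samples (Diakonikolas and Kane, 2016). We therefore learn the classes and the noise levels together.

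### 2.2 TECHNIQUES WE BUILD ON

Power iteration with fresh samples is used by Feldman *et al.* (2015). Zhang *et al.* (2017) compare rows through inner products. Our splitting step uses the exponential shifts of Miller *et al.* (2013, 2015), and its purpose is close to replicability (Impagliazzo *et al.*, 2022).

The first lower bound uses the cumulant method of Schramm and Wein (2022), with conditioning as in Even *et al.* (2025). The second uses Gaussianization and cloning (Ma and Wu, 2015; Brennan *et al.*, 2018).

## 3 NOTATION

The order $k\ge2$ is fixed, $n\ge 2$, and $m\le n$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $k$. We put $\ell=\lceil\log_2(nN)\rceil$, and $\tilde O$ also hides powers of $\ell$. "With high probability" means with probability $1-O(N^{-2})$.

Squares and square roots of arrays are entrywise. The norm $\|\cdot\|$ is Euclidean for vectors and tensors and spectral for matrices. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for Schatten norms.

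For nonnegative arrays, let $h(P,Q)=\|\sqrt P-\sqrt Q\|^2$. Then $\sqrt h$ is a metric, and it does not increase under Markov kernels. For distributions (Birgé and Massart, 1998),
$$h(P,Q)\le \mathrm{KL}(P\|Q)\lesssim\big(1+\log\max(P/Q)\big)\,h(P,Q).\tag{1}$$

## 4 MODEL DEFINITION

The family $\mathcal P(n,m)$ consists of the distributions on $[n]^k$ of the form
$$P(x_1,\dots,x_k)=\pi\big(C(x_1),\dots,C(x_k)\big)\prod_{i=1}^k o\big(x_i\mid C(x_i)\big).$$
Here $C:[n]\to[m]$ assigns classes, $o(\cdot\mid c)$ is any distribution on class $c$, and $\pi$ is any distribution on tuples of nonempty classes. Any $k$ consecutive words from a class-based language model have such a law. We observe $N$ independent samples from $P$. For $k=2$ this is the sampling model in Appendix C of Stratos *et al.* (2014).

A *context* $y$ is a $k$-gram with one position left blank. Let $P(x,y)$ be the probability of the $k$-gram obtained by inserting the word $x$. Blanking a uniformly random position of a sample gives a pair $(x,y)$ with law
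$$P(x,y)/k=u_x\,p_x(y).$$
Here $u$ is the word frequency. The context distribution $p_x$ depends only on $C(x)$. We place words with $u_x=0$ in any class of positive mass, and give them its context distribution.

Consider a partition of the words into *cells*. A *block* is a product of $k$ cells. Let $K_i$ be the Markov kernel that redraws the $i$-th word within its cell in proportion to $u$ (uniformly, if the cell has mass zero). Put $K=K_1\cdots K_k$. Then $KP$ is a class-based model whose classes are the cells. For nonnegative $T$, the triangle inequality and contraction give
$$KT=T\ \Longrightarrow\ h(P,KP)\le4h(P,T).\tag{2}$$
The same holds for each $K_i$.

## 5 LEARNING AN ARBITRARY CLASS-BASED MODEL

**Theorem 5.1.** *There is a randomized algorithm, running in time polynomial in $n$ and $N$, with the following guarantee. Given $m$ and $N$ independent samples from any $P\in\mathcal P(n,m)$, it outputs $Q\in\mathcal P(n,m)$ such that, with probability at least $0.9$,*
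$$\mathrm{KL}(P\|Q)\lesssim \ell^{\,k+16}\cdot\frac{n^{k/2}\min\{m,\sqrt n\}+m^k}{N}.$$

By the chain rule, the same bound holds for the excess cross-entropy of predicting the last word from the others. Consequences for the classes themselves are given in Section 5.5.

### 5.1 OUTLINE OF THE METHOD

We maintain a partition of the words and an *active* set of $k$-grams. The algorithm passes through density levels $\theta$, halving $\theta$ each time. At each level it retires the regions whose average probability exceeds $\theta$. It then refines the partition to reduce the unweighted squared error on what remains.

Retirement makes the noise proportional to $\theta$, so the squared error can be reduced to $\tilde O(\theta R/N)$. A retired region has density at least about $\theta$, so its contribution to $h$ is about its squared error divided by $\theta$. Each level therefore costs $\tilde O(R/N)$.

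This plan needs many successive refinements, and each could multiply the number of cells. We first give a way to refine that keeps their number at $\tilde O(m)$.

### 5.2 SPLITTING CELLS WITHOUT FRAGMENTING CLASSES

Let $\varepsilon=c_0\ell^{12}/N$ for a large constant $c_0$. If $n\varepsilon>1/2$, the uniform distribution already satisfies Theorem 5.1. So assume $n\varepsilon\le1/2$. In particular, $N\ge n$ and $N$ is large. Divide the sample into five equal parts.

**Initial cells.** The first part gives empirical frequencies $\hat u$. Let $V=\{x:\hat u_x\ge\varepsilon\}$. For $x\in V$, let $w_x$ be $\hat u_x$ rounded down to a power of two. By Chernoff bounds, with high probability $w_x/2\le u_x\le4w_x$ on $V$ and $u_x\le2\varepsilon$ off $V$. Thus $P$ has mass at most $2kn\varepsilon$ outside $V^k$. The initial cells are the $O(\ell)$ level sets of $w$.

**Context vectors.** The active set $\mathcal A\subseteq V^k$ will always be a union of blocks. For $x\in V$, define
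$$a_x(y)=w_x\,p_x(y)\,\mathbf 1[(x,y)\in\mathcal A].$$
On $\mathcal A$ we have $a_x(y)\asymp P(x,y)$. A *piece* is a nonempty intersection of a cell with a true class. Words in the same piece have the same vector $a_x$.

**Batches.** To draw a *batch*, read the next $\mathrm{Poisson}(w_x/\varepsilon)$ unused contexts of each $x\in V$ from the second part of the sample. Let $\hat a_x(y)$ be $\varepsilon$ times the count of $y$ if $(x,y)\in\mathcal A$, and zero otherwise.

We will draw $O(\ell^{12})$ batches. For large $c_0$, Chernoff bounds show that with high probability no word runs out of contexts. We may therefore analyze the algorithm with an unlimited supply. Given the past, the entries of a batch are then independent, and
$$\mathbf E\,\hat a_x(y)=a_x(y),\qquad \mathrm{Var}\,\hat a_x(y)=\varepsilon\,a_x(y).$$

A *feature* is a real function on contexts. Figure 1 refines the partition using lists of features. It is called a fixed number $J=O(\ell^3)$ of times.

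> **Input:** for each cell, a list of at most $N^{O(1)}$ features.
> **Output:** a refinement of the partition.
>
> 1. Put $\alpha=1/(48J\ell)$ and draw $O(\ell/\alpha^2)$ fresh batches. For each word $x$ and each feature $\phi$ of its cell, form the empirical distribution function of $\langle\hat a_x,\phi\rangle$.
> 2. Join two words of a cell by an edge if, for every $\phi$, these functions differ by at most $2\alpha$ everywhere.
> 3. Draw independent exponential variables $z_v$ of mean $J$, one per word. Assign $x$ to the word $v$ that maximizes $z_v-\mathrm{dist}(x,v)$, using graph distance. Words assigned to the same $v$ form a new cell.

Figure 1: The procedure Split.

**Lemma 5.1.** *With high probability, any two words $x,x'$ that Split leaves in one cell satisfy, for every listed feature $\phi$,*
$$\langle a_x-a_{x'},\phi\rangle^2\le8\varepsilon\,\langle a_x+a_{x'},\phi^2\rangle.\tag{3}$$
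*For some $M=O(m\ell)$, with probability at least $0.99$ there are at most $M$ pieces after all $J$ calls, however the features are chosen from past data.*

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality, with high probability all empirical distribution functions are within $\alpha$ of the true ones. Then every piece is a clique, and the true distribution functions of adjacent words differ by at most $4\alpha$.

With high probability all $z_v\le3J\ell$. Two words in a new cell are then at distance at most $6J\ell$, so their true distribution functions differ by at most $1/2$. Let $\sigma,\sigma'$ be the two standard deviations. If the means differed by more than $2\sigma+2\sigma'$, Cantelli's inequality would give a point where one distribution function is at least $4/5$ and the other is at most $1/5$. So the squared difference of the means is at most $8(\sigma^2+\sigma'^2)$, which is (3).

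Now fix a graph in which every piece is a clique, and a word $x_0$ in some piece. If a word of this piece is assigned to $v$, then $z_v-\mathrm{dist}(x_0,v)$ is within $2$ of its maximum over $v$. We have $\Pr(z_v\ge t-2)\le e^{2/J}\Pr(z_v>t)$ for every $t$. Conditioning on the other shifts, the probability that $v$ is within $2$ of the maximum is therefore at most $e^{2/J}$ times the probability that it attains the maximum.

Summing over $v$, the piece breaks into at most $e^{2/J}$ pieces in expectation. Over $J$ calls, stopping if a clique condition ever fails, the expected number of pieces grows by a factor of at most $e^2$. It starts at $O(m\ell)$, so Markov's inequality completes the proof. ∎

From now on we work on the event that these conclusions hold for all calls. We will use the following elementary fact for $b,b',c\ge0$:
$$(b-b')^2\le c\,(b+b')\ \Longrightarrow\ b\le\max\{2b',6c\}.\tag{4}$$

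### 5.3 REDUCING THE SQUARED ERROR AT ONE LEVEL

Let $A$ be the block-diagonal matrix whose diagonal block for the cell $S$ has rows $a_x$, $x\in S$. Its columns are indexed by pairs of a cell and a context. A batch gives a matrix $\hat A$ of the same shape. Let $\Pi$ be the orthogonal projection that subtracts the mean within each cell. Define
$$\Gamma=\Pi AA^\top\Pi,\qquad s=A^\top\mathbf 1,\qquad d=As,$$
$$\mathcal E=\operatorname{tr}\Gamma=\sum_S\frac1{2|S|}\sum_{x,x'\in S}\|a_x-a_{x'}\|^2.$$
We call $\mathcal E$ the *energy* and $d_x$ the *degree* of $x$. Refining the partition or removing blocks from $\mathcal A$ cannot increase the energy, the largest column sum, or any degree. Also $\mathcal E\le(\sum_xw_x)^2\le1$.

If $\Pi'$ is the projection after a call to Split, summing (3) over pairs gives, for each listed feature,
$$\|\Pi'A\phi\|^2\le8\varepsilon\langle s,\phi^2\rangle.\tag{5}$$

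The algorithm appears in Figure 2. A *fiber* is a set of $k$-grams in which one position ranges over a cell and the other words are fixed. Blanking one of the fixed positions gives a set of contexts, whose indicator is a *fiber feature*.

> **Input:** the first three parts of the sample.
> **Output:** a partition of $[n]$.
>
> 1. Form the initial cells and set $\mathcal A=V^k$. Call Split with the indicators of all single contexts.
> 2. For $\theta=1/\varepsilon,\ 1/(2\varepsilon),\ 1/(4\varepsilon),\dots$ while $\theta\ge\varepsilon n^{-k}$:
>    - **(a)** Call the current cells *old*. Call Split with all their fiber features, and call the resulting cells *new*.
>    - **(b)** A *box* is a product of $k$ sets, each an old or a new cell. Draw $\mathrm{Poisson}(1/\varepsilon)$ fresh $k$-grams from the third part of the sample. Let $\hat P(B)$ be $\varepsilon$ times the number that fall in $B$. Simultaneously remove from $\mathcal A$ ("retire") all active boxes with $\hat P(B)+\ell\varepsilon\ge\theta|B|$.
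>    - **(c)** Repeat $\ell+1$ times: call Split, giving each cell $S$ a list of $O(\ell)$ independent copies of $\sum_{x\in S}\hat a_x$.
>    - **(d)** Call Split with $O(\ell)$ independent copies of $\hat a_x-\hat a_{x'}$ for every pair in a cell.
>    - **(e)** Repeat $O(\ell^2)$ times: from fresh batches form $G_j=\Pi\hat A'_j\hat A_j^\top\Pi$ for $j<\ell$, and call Split with the columns of $\Phi=\hat A_\ell^\top\Pi G_{\ell-1}\cdots G_1$.
> 3. Return the cells, together with $[n]\setminus V$ if it is nonempty.

Figure 2: Top-down clustering. It does not use the value of $m$.

There are $O(\ell)$ levels and $O(\ell^3)$ calls to Split. Each call uses $O(\ell^9)$ batches, so the total is $O(\ell^{12})$. After Step 1, and at all later times, words in the same cell satisfy
$$(a_x-a_{x'})^2\le8\varepsilon(a_x+a_{x'})\quad\text{entrywise}.\tag{6}$$

Put $\mu=\min\{M\ell,\sqrt n\}$ and $\kappa=\theta n^{k/2}$. Call a level *relevant* if $\kappa\ge\mu\varepsilon$. The first level is relevant, and the last relevant level has $\kappa<2\mu\varepsilon$.

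**Proposition 5.1.** *There is a constant $L\ge1$ such that, outside an event of probability $\tilde O(N^{-2})$, every relevant level begins with $\mathcal E\le L\mu\varepsilon\kappa$.*

The proof takes four lemmas. The first relates the energy to the tensor $P$.

**Lemma 5.2.** *On each block $B\subseteq V^k$, every entry of $KP$ is $\asymp P(B)/|B|$. Moreover, $\|\mathbf 1_{\mathcal A}(P-KP)\|^2\lesssim\mathcal E$.*

*Proof.* Within a cell, $u$ varies by a factor of at most $8$. This gives the first claim, and it shows that each $K_i$ has Euclidean operator norm $O(1)$ on tensors over $V^k$.

Each $K_i$ commutes with multiplication by $\mathbf 1_{\mathcal A}$. For contexts $y$ with blank $i$, the tensor $\mathbf 1_{\mathcal A}P$ has entries $k(u_x/w_x)a_x(y)$. Replacing $a_x$ by its cell mean changes this tensor by $O(\sqrt{\mathcal E})$ in norm, and yields a tensor fixed by $K_i$. Hence $\|(I-K_i)\mathbf 1_{\mathcal A}P\|\lesssim\sqrt{\mathcal E}$. Now use $I-K=\sum_iK_1\cdots K_{i-1}(I-K_i)$. ∎

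In the next three lemmas we fix a relevant level that begins with $\mathcal E\le L\mu\varepsilon\kappa$. Their conclusions hold with high probability, and their hidden constants do not depend on $L$.

**Lemma 5.3.** *After Step (b), every active block has $P(B)\lesssim\theta|B|$, and every box just retired has $\theta|B|\lesssim P(B)+\ell\varepsilon$. For some $\bar\kappa\lesssim\sqrt L\,\kappa$,*
$$\varepsilon\le\bar\kappa,\qquad \max_y s(y)\le\bar\kappa,\qquad\|A\|_F\le\bar\kappa.$$

*Proof.* There are at most $(2n)^k$ boxes. Poisson tail bounds give $\hat P(B)+\ell\varepsilon\asymp P(B)+\ell\varepsilon$ for all of them. This proves the first sentence.

By relevance, $\varepsilon\le\kappa$ and $\mathcal E\le L\kappa^2$. Lemma 5.2 then gives
$$\|A\|_F^2\lesssim\|\mathbf 1_{\mathcal A}P\|^2\lesssim\theta^2n^k+\mathcal E\lesssim L\kappa^2.$$

Consider a nonzero column of $A$, with blank position $j$. It corresponds to $k$-grams in an active block. Enlarge the $j$-th side of that block to the old cell $S$ containing it. The resulting box $B$ lies in one old block, so it was active before Step (b). It was not retired, so $P(B)\lesssim\theta|B|$.

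The box $B$ is a union of $|B|/|S|$ fibers in direction $j$, and the lightest has mass $O(\theta n)$. Suppose two of these fibers $f,f'$ differ in one fixed word. The two words lie in the same new cell, so (3) and (4) give $P(f)\lesssim P(f')+\varepsilon$. Changing the $k-1$ fixed words one at a time shows that each of these fibers has mass $O(\theta n+\varepsilon)=O(\kappa)$. The column sum is at most a constant times the mass of one of them. ∎

**Lemma 5.4.** *After Step (c), every degree is $O(\bar\kappa^2)$. After Step (d), $\mathcal E\lesssim\sqrt n\,\varepsilon\bar\kappa$.*

*Proof.* Both steps use copies of a random feature $\phi$ with independent entries. Write its mean as $g$ and its entrywise variance as $\varepsilon\bar g$. If $x,x'$ stay in one cell, then (3) gives, for every copy,
$$\langle a_x-a_{x'},g\rangle^2\le16\varepsilon\langle a_x+a_{x'},\phi^2\rangle+2\langle a_x-a_{x'},\phi-g\rangle^2.$$
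By (6), the right side has expectation at most $32\varepsilon\langle a_x+a_{x'},g^2+\varepsilon\bar g\rangle$. For each copy, it is at most twice its expectation with probability at least $1/2$. With high probability every pair has such a copy, and so
$$\langle a_x-a_{x'},g\rangle^2\le64\varepsilon\langle a_x+a_{x'},g^2+\varepsilon\bar g\rangle.\tag{7}$$

In a round of Step (c), $g=\bar g=\sum_{z\in S}a_z$. In terms of the degrees before the round, (7) gives $(d_x-d_{x'})^2\le128\bar\kappa^2(d_x+d_{x'})$. Suppose $d_x>768\bar\kappa^2$. By (4), every word that stays with $x$ has degree above $2\bar\kappa^2$. The average degree in $S$ is $\|g\|^2/|S|\le\|A\|_F^2\le\bar\kappa^2$. So the cell of $x$ shrinks by at least half. This cannot happen $\ell+1$ times, and degrees never increase. The first claim follows.

In Step (d), take $g=a_x-a_{x'}$ and $\bar g=a_x+a_{x'}$. Then (6) and (7) give $\|g\|^4\lesssim\varepsilon^2\|\bar g\|^2$. Therefore
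$$\mathcal E\lesssim\varepsilon\sum_x\|a_x\|\le\varepsilon\sqrt n\,\|A\|_F.\qquad∎$$

The last lemma shows that the spectral step makes the operator norm of $\Gamma$ small.

**Lemma 5.5.** *After Step (e), $\|\Gamma\|\lesssim\ell\varepsilon\bar\kappa$. Hence $\mathcal E\lesssim M\ell\varepsilon\bar\kappa$.*

*Proof.* The second claim follows from the first, because the rank of $A$ is at most the number of pieces. Put $\eta=\varepsilon\bar\kappa$ and $\Lambda=\|\Gamma\|_{2\ell}$. We show that a round never increases $\Lambda^{2\ell}$. We also show that it halves $\Lambda^{2\ell}$ with probability at least $1/2$ whenever $\Lambda\ge c_1\ell\eta$, for a large constant $c_1$.

*Noise in one factor.* Let $\Xi=\Pi\hat A'\hat A^\top\Pi-\Gamma$. It has mean zero and the same law as its transpose. For a unit vector $f=\Pi f$, put $\phi=\hat A^\top f$. Then
$$\Xi f=\Pi A(\phi-A^\top f)+\Pi(\hat A'-A)\phi,$$
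and the two terms are uncorrelated. The entries of $\phi$ are independent, with variances $\varepsilon\sum_xA_{xy}f_x^2$. By (6), column $y$ of $\Pi A$ has squared norm at most $8\varepsilon s(y)$. So the first term has second moment at most $8\varepsilon^2\sum_xf_x^2d_x$. The second term has second moment at most
$$\varepsilon\,\mathbf E\langle s,\phi^2\rangle\le\varepsilon\bar\kappa\|A^\top f\|^2+\varepsilon^2\sum_xf_x^2d_x.$$
Since $\|A^\top f\|^2=f^\top\Gamma f\le\Lambda$, Lemma 5.4 gives
$$\|\mathbf E\,\Xi^\top\Xi\|=\|\mathbf E\,\Xi\Xi^\top\|\le\nu\quad\text{for some }\nu\lesssim\eta\Lambda+\eta^2.$$

*Noise in the product.* For $X\succeq0$, let $\mathcal N(X)=\mathbf E\,\Xi X\Xi^\top$. Take orthonormal eigenbases $(v_b)$ of $X$ and $(v'_a)$ of $\mathcal N(X)$. The eigenvalues of $\mathcal N(X)$ are obtained from those of $X$ by the nonnegative matrix with entries $\mathbf E(v_a'^\top\Xi v_b)^2$. Its row and column sums are at most $\nu$. Hence $\|\mathcal N(X)\|_p\le\nu\|X\|_p$ for all $p\ge1$.

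For the analysis, complete $\hat A_\ell$ to a factor $G_\ell$ with one more independent batch $\hat A'_\ell$. Let $Z_j=G_j\cdots G_1$ and $X_j=\mathbf E Z_jZ_j^\top$, with $X_0=I$. Then $X_{j+1}=\Gamma X_j\Gamma+\mathcal N(X_j)$. Hölder's inequality gives, for $0\le j<\ell$,
$$\|X_{j+1}\|_{\ell/(j+1)}\le(\Lambda^2+\nu n^{1/\ell})\,\|X_j\|_{\ell/j}.$$
We have $n^{1/\ell}\le2$ and $\mathbf EZ_\ell=\Gamma^\ell$. So if $\Lambda\ge c_1\ell\eta$, then
$$\mathbf E\|Z_\ell-\Gamma^\ell\|_F^2\le(\Lambda^2+2\nu)^\ell-\Lambda^{2\ell}\le\Lambda^{2\ell}/128.\tag{8}$$

*Effect of the split.* Since $Z_\ell=\Pi\hat A'_\ell\Phi$,
$$W:=\mathbf E\big[\|Z_\ell-\Gamma^\ell\|_F^2\,\big|\,\Phi\big]\ \ge\ \|\Pi A\Phi-\Gamma^\ell\|_F^2+\frac\varepsilon2\sum_\phi\langle s,\phi^2\rangle,$$
where $\phi$ runs over the columns of $\Phi$. Here we used that $\Pi_{xx}\ge1/2$ except on singleton cells, where $\Phi$ vanishes. Let primes denote quantities after the split. By (5) and $\Pi'\Pi=\Pi'$,
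$$\|\Pi'\Gamma^\ell\|_F^2\le2\|\Pi'A\Phi\|_F^2+2\|\Pi A\Phi-\Gamma^\ell\|_F^2\le32W.$$

Choose orthonormal eigenvectors $v$ for the nonzero eigenvalues of $\Gamma'$, each supported on one of the resulting cells. Each satisfies $\Pi'v=v$, and its eigenvalue is $\|\sum_xv_xa_x\|^2=v^\top\Gamma v$. By Jensen's inequality,
$$\operatorname{tr}\Gamma'^{\,2\ell}\le\sum_vv^\top\Gamma^{2\ell}v\le\|\Pi'\Gamma^\ell\|_F^2\le\min\{\Lambda^{2\ell},32W\}.$$
When (8) applies, $W\le\Lambda^{2\ell}/64$ with probability at least $1/2$. This proves both assertions about a round.

Initially $\Lambda\le1$, and $\eta\ge\varepsilon^2\ge N^{-2}$. So $O(\ell^2)$ halvings suffice, and $O(\ell^2)$ rounds provide them with high probability. ∎

*Proof of Proposition 5.1.* The bound holds at the first level, where $\varepsilon\kappa\ge1$. Suppose it holds at the start of a relevant level. By Lemmas 5.3–5.5, that level ends with
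$$\mathcal E\lesssim\mu\varepsilon\bar\kappa\lesssim\sqrt L\,\mu\varepsilon\kappa.$$
For a large enough constant $L$, this is at most $L\mu\varepsilon\kappa/2$, which is the bound for the next level. ∎

### 5.4 FROM SQUARED ERROR TO HELLINGER ERROR

**Proposition 5.2.** *On the events above, the output of Figure 2 has at most $M+1$ cells and satisfies $h(P,KP)\lesssim\delta:=\ell^{k+14}R/N$.*

*Proof.* Fix a relevant level. Let $P^\circ$ be $KP$ for its old partition, and let $B$ be a box retired at this level. We claim that
$$h(\mathbf 1_BP,\mathbf 1_BP^\circ)\lesssim\theta^{-1}\|\mathbf 1_B(P-P^\circ)\|^2+\ell\varepsilon.\tag{9}$$
The box lies in one old block, so the entries of $P^\circ$ on $B$ are $\asymp\rho$ for a single number $\rho$. Let $c$ be a small constant. If $\rho\ge c\theta$, then (9) follows from $(\sqrt P-\sqrt{P^\circ})^2\le(P-P^\circ)^2/P^\circ$.

If $\rho<c\theta$, Lemma 5.3 gives $P^\circ(B)\le(P(B)+\ell\varepsilon)/4$. The left side of (9) is at most $P(B)+P^\circ(B)$, so we are done if $P(B)\le\ell\varepsilon$. Otherwise $P^\circ(B)\le P(B)/2$ and $\theta|B|\lesssim P(B)$. Cauchy–Schwarz then gives
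$$\|\mathbf 1_B(P-P^\circ)\|^2\ge\frac{P(B)^2}{4|B|}\gtrsim\theta P(B),$$
which proves (9).

A $k$-gram lies in at most $2^k$ boxes, and there are at most $(2M)^k$ boxes. By Lemma 5.2 and Proposition 5.1, the sum of (9) over the boxes retired at this level is $O(\mu\varepsilon n^{k/2}+M^k\ell\varepsilon)$.

Define a tensor $T$ as follows. On a $k$-gram retired at a relevant level, $T$ equals the $P^\circ$ of that level. Elsewhere $T=0$. By Lemma 5.3, the mass still active after the last relevant level is $O(\theta n^k)=O(\mu\varepsilon n^{k/2})$. The mass outside $V^k$ is $O(n\varepsilon)$. Summing over the $O(\ell)$ levels,
$$h(P,T)\lesssim\ell\varepsilon\,(\mu n^{k/2}+M^k\ell)\lesssim\delta.$$
The final partition refines all earlier ones. So on each final block, $T$ is a constant multiple of $\prod_iu_{x_i}$. Thus $KT=T$, and (2) applies. ∎

### 5.5 MERGING THE CELLS INTO $m$ CLASSES

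To *fit* a partition with $r$ cells, use a fresh part of the sample to compute add-one estimates of the block probabilities and of $u$. Normalizing the estimate of $u$ within each cell gives the emission probabilities of a model $Q$.

The add-one estimator on $b$ symbols has expected KL error $O(b/N)$ (see Kamath *et al.*, 2015). By the chain rule, $\mathbf E\,\mathrm{KL}(KP\|Q)\lesssim(n+r^k)/N$. So with probability $0.99$,
$$h(P,Q)\lesssim h(P,KP)+(n+r^k)/N.\tag{10}$$

*Proof of Theorem 5.1.* Fit the output of Figure 2 using the fourth part of the sample. This gives $Q_1$ with $h(P,Q_1)\lesssim\delta$. Write $Q_1(x,y)/k=v_xq_x(y)$, where each $q_x$ is a distribution. Then
$$\sum_xh(u_xp_x,v_xq_x)=h(P,Q_1).$$
For distributions $p,q$ and scalars $u,v\ge0$, the triangle inequality and $(\sqrt u-\sqrt v)^2\le h(up,vq)$ give
$$\max\{u,v\}\,h(p,q)\le4h(up,vq).\tag{11}$$

Consider the points $\sqrt{q_x}$ with weights $v_x$. There are at most $m$ distinct vectors $\sqrt{p_x}$. Using them as centers, (11) shows that the optimal weighted $m$-means cost is $O(\delta)$. The seeding algorithm of Arthur and Vassilvitskii (2007) selects at most $m$ of the points as centers, with expected cost $O(1+\log m)$ times the optimum.

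Let $\hat C$ be the resulting clustering, and let $\sqrt{\bar q_x}$ be the center assigned to $x$. With probability $0.99$, $\sum_xv_xh(q_x,\bar q_x)\lesssim\ell\delta$. Using (11) and the triangle inequality,
$$\sum_xu_x\,h(p_x,\bar q_x)\le4\sum_xh(u_xp_x,v_x\bar q_x)\lesssim\ell\delta.\tag{12}$$

Now let $K_i$ and $K$ refer to $\hat C$. For contexts with blank $i$, the tensor $ku_x\bar q_x(y)$ is fixed by $K_i$. So (2) and (12) give $h(P,K_iP)\lesssim\ell\delta$. By the triangle inequality and contraction,
$$\sqrt{h(P,KP)}\le\sum_i\sqrt{h(P,K_iP)}\lesssim\sqrt{\ell\delta}.$$

Fit $\hat C$ using the fifth part of the sample, and output the resulting model $Q$. By (10), $h(P,Q)\lesssim\ell\delta$. Every entry of $Q$ is at least $(nN)^{-O(1)}$, so (1) gives $\mathrm{KL}(P\|Q)\lesssim\ell^2\delta$.

The total failure probability is at most $0.04+\tilde O(N^{-2})<0.1$. All arrays have size $n^{O(1)}$, so the running time is polynomial. ∎

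The proof also gives two guarantees for the clustering itself.

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, the following hold with probability at least $0.9$.*

1. *If $k=2$, the mutual information $I(\hat C(X_1);\hat C(X_2))$ under $P$, which is the objective of Brown et al., is within $\tilde O(R/N)$ of its maximum over all clusterings.*
2. *If $h(p_x,p_{x'})\ge\gamma$ whenever $C(x)\ne C(x')$, then the words outside the heaviest true class of their cluster have total frequency $\tilde O(R/(\gamma N))$.*

*Proof.* The quantity $I(X_1;X_2)-I(\hat C(X_1);\hat C(X_2))$ is the smallest KL divergence from $P$ to a model with classes $\hat C$ and position-dependent emissions. It is therefore at most $\mathrm{KL}(P\|Q)$. No clustering has mutual information above $I(X_1;X_2)$, which proves the first claim.

In each cluster, at most one true class has $h(p_x,\bar q_x)<\gamma/4$. The second claim follows from (12). ∎

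## 6 LOWER BOUNDS

The family $\mathcal P(n,m)$ contains every distribution on $[m]^k$. So for $m\ge2$, error of order $\min\{1,m^k/N\}$ is unavoidable for any estimator (see Kamath *et al.*, 2015). We now address the other term of $R$.

Assume $m>2k$, and put $n_0=\lfloor n/(k+1)\rfloor$. Give each position its own set of $n_0$ *stems*. In the first $k-1$ positions, a stem is a word. In the last position, each stem has two words, distinguished by an *ending* $b=\pm1$. Any remaining words have probability zero. In our hard models the stems are uniform and independent, and only the ending has to be predicted.

Let $f_P$ and $f_Q$ be the conditional means of the ending given the stems, under $P$ and $Q$. The chain rule and Pinsker's inequality give
$$\mathbf E_{\text{stems}}(f_P-f_Q)^2\le2\,\mathrm{KL}(P\|Q).\tag{13}$$

### 6.1 LOW-DEGREE PREDICTORS

Let $m_0=\lfloor m/(2k)\rfloor$. Give each stem $v$ a label $c_v\in[m_0]$ and a sign $\sigma_v$, and draw a table $T:[m_0]^k\to\{\pm1\}$. All these choices are uniform and independent. For $0<\tau\le1/2$, let $f_P=\tau\Theta$, where
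$$\Theta(v_1,\dots,v_k)=T(c_{v_1},\dots,c_{v_k})\prod_i\sigma_{v_i}.$$
This model lies in $\mathcal P(n,m)$. The class of a word consists of its position, its label and its sign, with the sign multiplied by the ending in the last position.

A *degree-$D$ predictor* receives $N$ samples and a fresh tuple of stems. Its output is a polynomial of degree at most $D$ in the $N$ observed endings. The coefficients may be arbitrary functions of all the stems.

**Theorem 6.1.** *Let $R_0=n_0^{k/2}\min\{m_0,\sqrt{n_0}\}$. There is a constant $c$, depending only on $k$, with the following property. If $D\ge1$ and $N\tau^2\le R_0/(2D)^c$, then every degree-$D$ predictor $f$ satisfies, at the fresh tuple,*
$$\mathbf E(f-\tau\Theta)^2\ge(1-n_0^{-1/2})\,\tau^2.$$

Predicting zero has error $\tau^2$. Taking the largest permitted $\tau$, predictors of polylogarithmic degree have squared error at least $\min\{1,R_0/N\}$, up to logarithmic factors. For comparison, Theorem 5.1 and (13) give squared error $\tilde O((R_0+m^k)/N)$. In particular, the lower bound applies at constant accuracy, where almost no $k$-gram has been observed.

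### 6.2 ALL POLYNOMIAL-TIME ALGORITHMS

We use the following form of the hypergraph planted clique conjecture (see Luo and Zhang, 2022). For $k=2$ it concerns ordinary graphs.

**Assumption 6.1.** *Fix $\zeta\in(0,1/2)$, and consider a uniformly random $k$-uniform hypergraph on $kn_0$ vertices. No randomized polynomial-time test distinguishes it, with constant advantage, from the same hypergraph with a clique planted on a set that contains each vertex independently with probability $n_0^{-1/2-\zeta}$.*

**Theorem 6.2.** *Suppose Assumption 6.1 holds for every $\zeta$. Fix $\xi>0$ and polynomial-time computable sequences with $2k<m\le n$ and $n^k\le N\le n^{O(1)}$. No polynomial-time algorithm outputs, for all large $n$ and every $P\in\mathcal P(n,m)$, a probability table $Q$ that satisfies*
$$\mathrm{KL}(P\|Q)\le n^{k/2-\xi}\min\{m,\sqrt n\}/N$$
*with probability at least $0.9$. This holds even if $Q$ need not be class-based.*

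## 7 CONCLUSION

Class-based models of any fixed order can be learned from independent samples in polynomial time, with no regularity condition on their parameters. The error is $\tilde O(R/N)$, compared with $\tilde O((n+m^k)/N)$ for exhaustive search. The two rates agree once $m\ge n^{(k+1)/(2k)}$. For smaller $m$, our lower bounds give evidence that the gap is computational.

Several questions remain. The logarithmic factors are large, and we make no claim about practical speed. We have not treated a single text with dependent $k$-grams, or data that no small class-based model generates. For $N<n^k$, our computational lower bound covers only low-degree predictors, and a reduction from planted clique in that range would be valuable.

## A PROOF OF THEOREM 6.1

We use the following bound of Schramm and Wein (2022, Section 2.3). Let $X\in[1/4,3/4]^N$ be random, and let the $Y_j$ be conditionally independent Bernoulli$(X_j)$ variables. For a function $z$ of $X$ and a polynomial $f$ of degree at most $D$,
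$$\big(\mathbf E f(Y)z\big)^2\le\mathbf Ef(Y)^2\sum_{I\subseteq[N],\,|I|\le D}16^{|I|}\operatorname{cum}(z,X_j:j\in I)^2,$$
where $\operatorname{cum}$ denotes the joint cumulant.

Condition on all stems. Let $\Theta_j$ be the value of $\Theta$ on sample $j$, and $\Theta_0$ its value on the fresh tuple. Take $X_j=(1+\tau\Theta_j)/2$ and $z=\mathbf E[\Theta_0\mid X]$. Replacing $z$ by $\Theta_0$ changes neither side of the bound. Expanding the square and averaging over the stems gives $\mathbf E(f-\tau\Theta_0)^2\ge\tau^2(1-\Delta)$, where
$$\Delta=\sum_{r=2}^{D+1}(4\tau^2N)^{r-1}\,\mathbf E_{\text{stems}}\operatorname{cum}(\Theta_0,\dots,\Theta_{r-1})^2.$$

Fix $r$ tuples containing $v$ distinct stems. If a stem occurs an odd number of times, flipping its sign shows that the cumulant is zero. So we may assume $v\le kr/2$ and that $r$ is even.

Condition on the labels and signs. For a set $B$ of tuples, the conditional cumulant of $(\Theta_j)_{j\in B}$ is $\gamma_{|B|}U_B$. Here $\gamma_s$ is the $s$-th cumulant of a uniform sign. It vanishes for odd $s$, and $|\gamma_s|\le s^{O(s)}$. The variable $U_B$ is the product of all the signs in $B$, times the indicator that the tuples in $B$ have equal label tuples. The law of total cumulance (Brillinger, 1969) gives
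$$\operatorname{cum}(\Theta_0,\dots,\Theta_{r-1})=\sum_{\mathcal B}\Big(\prod_{B\in\mathcal B}\gamma_{|B|}\Big)\operatorname{cum}(U_B:B\in\mathcal B),$$
where $\mathcal B$ ranges over partitions of the tuples into sets of even size.

A term vanishes if the sets of $\mathcal B$ can be divided into two nonempty groups with no common stem. For any other term, identify stems that occupy the same position within a set $B$. Each set then meets exactly $k$ equivalence classes. There are at most $r/2$ sets, and they are connected through common stems. So the number of equivalence classes is at most $v_*=(k-1)r/2+1$.

Expand $\operatorname{cum}(U_B:B\in\mathcal B)$ into products of moments. The identifications made by a subfamily of $\mathcal B$ form a graph on the stems. Its moment has absolute value at most $m_0^{-t}$, where $t$ is the number of edges in a spanning forest of that graph. This number is subadditive under unions of graphs, and it is at least $(v-v_*)_+$ for the whole family. Hence
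$$|\operatorname{cum}(\Theta_0,\dots,\Theta_{r-1})|\le r^{O(r)}m_0^{-(v-v_*)_+}.$$

The probability that $r$ random tuples contain exactly $v$ distinct stems is at most $r^{kr}n_0^{v-kr}$. Since $v-v_*\le r/2-1$,
$$\mathbf E_{\text{stems}}\operatorname{cum}^2\le r^{O(r)}\,n_0^{v_*-kr}\max\{1,n_0/m_0^2\}^{r/2-1}=r^{O(r)}\,n_0^{-k}R_0^{-(r-2)}.$$
For a large enough $c$, it follows that
$$\Delta\le\frac{R_0}{n_0^k}\sum_{j\ge1}\left(\frac{(2D)^{O(1)}\tau^2N}{R_0}\right)^j\le\frac{R_0}{n_0^k}\le n_0^{-1/2}.\qquad∎$$

## B PROOF OF THEOREM 6.2

Suppose such a learner exists. Choose $\zeta>0$ with $k\zeta<\min\{\xi,1/2\}$, and put $\rho=n_0^{-1/2-\zeta}$. Identify the vertices of the input hypergraph with the stems. Keep only the edges that have one stem in each position.

**Making the noise Gaussian.** Let $a=1/\log n$, and let $\varphi_t$ be the normal density with mean $t$ and variance $1$. Replace each edge by a draw from $\varphi_a$. Replace each non-edge by a draw from the density proportional to $(2\varphi_0-\varphi_a)_+$. The negative part of $2\varphi_0-\varphi_a$ has mass $n^{-\omega(1)}$. So, up to total variation $o(1)$, we obtain a tensor of independent standard Gaussians, shifted by $a$ on the clique if there is one.

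**Hiding the clique among others.** Put
$$g=\min\Big\{\Big\lfloor\frac{m-k}{k+1}\Big\rfloor,\lfloor\sqrt{n_0}\rfloor\Big\},\qquad p=\frac{\rho}{1+(g-1)\rho}\asymp\rho.$$
Choose $j_*\in[g]$ uniformly. Independently for each stem, assign at most one label, choosing each $j\ne j_*$ with probability $p$. Call the unlabeled stems *free*. Overwrite each entry that involves a labeled stem with a fresh standard Gaussian, shifted by $a$ if all its stems have the same label.

In the planted case, regard the free stems of the clique as having label $j_*$. This label also has probability $p$, since $(1-(g-1)p)\rho=p$. Let $B_j$ be the set of tuples whose stems all have label $j$. The tensor is then $a\sum_j\mathbf 1_{B_j}$ plus standard Gaussian noise, and $j_*$ is independent of both the labels and the noise. In the null case the term for $j_*$ is absent.

**Generating samples.** A unit-variance Gaussian with unknown mean $t$ can be turned into $r$ independent ones with mean $t/\sqrt r$. To do so, append $r-1$ fresh standard Gaussians and apply a suitable rotation. First make two copies of the tensor in this way, and hold one copy $H$ aside. From the other, make $r=\lceil N\log^2n/n_0^k\rceil$ copies.

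To generate a sample, draw uniform stems, and take as the ending the sign of the next unused copy of that entry. With probability $1-o(1)$, no entry is needed more than $r$ times. Up to total variation $o(1)$, the samples are independent draws from the model with $f_P=\tau\sum_j\mathbf 1_{B_j}$, where $\tau\asymp a/\sqrt r$. This model has at most $k+(k+1)g\le m$ classes.

**The test.** Run the learner, put $f=f_Q/\tau$, and compute
$$Z=\Big\langle f,\ H-\frac a{\sqrt2}\sum_{j\ne j_*}\mathbf 1_{B_j}\Big\rangle\Big/\|f\|.$$
Report a clique if $f\ne0$ and $Z>\log n$. In the null case $Z$ is standard Gaussian whenever $f\ne0$, so this happens with probability $o(1)$.

In the planted case, with probability $1-o(1)$ every $|B_j|$ equals $(1+o(1))\beta$, where $\beta=(pn_0)^k\asymp n^{k/2-k\zeta}$. Since $N\ge n^k$, we have $n_0^k/\tau^2=\tilde O(N)$. If the learner succeeds, (13) gives
$$\Big\|f-\sum_j\mathbf 1_{B_j}\Big\|^2=\tilde O(g\,n^{k/2-\xi})=o(g\beta).$$
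The sets $B_j$ are disjoint, and $j_*$ is independent of them and of $f$. So with probability $1-o(1)$, the squared error on $B_{j_*}$ is $o(\beta)$. Then $\langle f,\mathbf 1_{B_{j_*}}\rangle\ge\beta/2$ and $\|f\|\le2\sqrt{g\beta}$.

Given $f$, the labels and $j_*$, the statistic $Z$ is Gaussian with variance $1$ and mean $\gtrsim a\sqrt{\beta/g}=n^{\Omega(1)}$. The test therefore reports a clique with probability at least $0.9-o(1)$, contradicting Assumption 6.1. ∎

## References

Arthur, D. and Vassilvitskii, S. (2007). k-means++: The advantages of careful seeding. In *SODA*.

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. In *COLT*.

Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: Exponential bounds and rates of convergence. *Bernoulli*, **4**.

Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. In *COLT*.

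Brillinger, D. R. (1969). The calculation of cumulants via conditioning. *Annals of the Institute of Statistical Mathematics*, **21**.

Brown, P. F., deSouza, P. V., Mercer, R. L., Della Pietra, V. J., and Lai, J. C. (1992). Class-based n-gram models of natural language. *Computational Linguistics*, **18**.

Chin, B., Mossel, E., Sohn, Y., and Wein, A. S. (2025). Stochastic block models with many communities and the Kesten–Stigum bound. In *COLT*.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. In *FOCS*.

Even, B., Giraud, C., and Verzelen, N. (2025). Computational lower bounds in latent models: Clustering, sparse-clustering, biclustering. Preprint.

Feldman, V., Perkins, W., and Vempala, S. (2015). Subsampled power iteration: A unified algorithm for block models and planted CSP's. In *NIPS*.

Han, R., Luo, Y., Wang, M., and Zhang, A. R. (2022). Exact clustering in tensor block model: Statistical optimality and computational limit. *Journal of the Royal Statistical Society, Series B*, **84**.

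Hu, J. and Wang, M. (2023). Multiway spherical clustering via degree-corrected tensor block models. *IEEE Transactions on Information Theory*, **69**.

Huang, Q., Kakade, S. M., Kong, W., and Valiant, G. (2018). Recovering structured probability matrices. In *ITCS*.

Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. In *STOC*.

Jain, A. and Orlitsky, A. (2020). Linear-sample learning of low-rank distributions. In *NeurIPS*. arXiv:2010.00064.

Kamath, S., Orlitsky, A., Pichapati, V., and Suresh, A. T. (2015). On learning distributions from their samples. In *COLT*.

Luo, Y. and Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. *Annals of Statistics*, **52**. arXiv:2308.15728.

Luo, Y. and Zhang, A. R. (2022). Tensor clustering with planted structures: Statistical optimality and computational limits. *Annals of Statistics*, **50**.

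Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Annals of Statistics*, **43**.

Martin, S., Liermann, J., and Ney, H. (1998). Algorithms for bigram and trigram word clustering. *Speech Communication*, **24**.

Miller, G. L., Peng, R., and Xu, S. C. (2013). Parallel graph decompositions using random shifts. In *SPAA*.

Miller, G. L., Peng, R., Vladu, A., and Xu, S. C. (2015). Improved parallel algorithms for spanners and hopsets. In *SPAA*.

Sanders, J., Proutière, A., and Yun, S.-Y. (2020). Clustering in block Markov chains. *Annals of Statistics*, **48**.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, **50**. arXiv:2008.02269.

Stratos, K., Kim, D., Collins, M., and Hsu, D. (2014). A spectral algorithm for learning class-based n-gram models of natural language. In *UAI*.

Wang, M. and Zeng, Y. (2019). Multiway clustering via tensor block models. In *NeurIPS*. arXiv:1906.03807.

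Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, **27**.

Zhang, Y., Levina, E., and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, **104**.

Zhou, Z. and Zhu, Y. (2026). Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520.
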